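# Limit Law and Least Favorable Design for the Maximal Deviation of the Beta Kernel Regression Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives the asymptotic distribution of the maximal studentized deviation of the beta kernel Nadaraya-Watson estimator from its mean, without assuming that the regressors have a density. The design may be any array in the unit hypercube that stays at distance $\exp(-n^C)$ from the boundary. The maximum is taken over the cells on which a kernel-weighted count of observations exceeds a threshold growing faster than every power of $\ln n$. We assume a Hölder regression function, polynomially small smoothing parameters, and independent errors with variances bounded below and bounded moments of order $2+\delta$.

The band calibrated for the uniform design at level $1-\alpha$ has coverage $(1-\alpha)^{\kappa_n}+o(1)$, where $\kappa_n$ is an explicit volume ratio and $\kappa_n\le 1+o(1)$. The band is therefore asymptotically valid for all these designs. For *i.i.d.* regressors with an almost everywhere positive density, $\kappa_n\to1$ under a logarithmic moment condition and a mild rate condition, however rough, small or large the density may be. The results also hold for the Gaussian kernel. Design-free validity fails for the Epanechnikov kernel.

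**JEL Classification Codes:** C12; C14.

**MSC Codes:** 62G08; 62G15; 60G70.

**Keywords:** Beta kernel; confidence band; least favorable design; self-normalization; sparse design; volume of tubes.

## 1 Introduction

Asymmetric kernels are usually applied to variables such as budget shares and recovery rates. These variables pile up in some regions, thin out in others, and are often rounded. The uniform theory of kernel smoothing largely rules out such behavior.

For the beta kernel of Chen (1999), Hirukawa, Murtazashvili and Prokhorov (2022) obtain uniform convergence rates on expanding hyperrectangles inside $[0,1]^p$. They assume a bounded, twice differentiable design density. As in Hansen (2008), their Nadaraya-Watson rate is divided by the infimum of that density. They name uniform inference as an intended application and leave unbounded densities open. This paper shows that uniform inference with the beta kernel needs none of these conditions on the density.

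Consider the model $Y_i=m(\mathbf X_i)+\varepsilon_i$, $i=1,\dots,n$, with $\mathbf X_i\in(0,1)^p$. The product beta kernel at $\mathbf x\in[0,1]^p$, with smoothing parameters $b_1,\dots,b_p$, is proportional to $\prod_j u_j^{x_j/b_j}(1-u_j)^{(1-x_j)/b_j}$. Scaled to have maximum one and evaluated at $\mathbf X_i$, it equals

$$k_i(\mathbf x):=\exp\Big\{-\sum_{j=1}^p\frac{d(x_j,X_{ij})}{b_j}\Big\},\qquad d(x,u):=x\ln\frac xu+(1-x)\ln\frac{1-x}{1-u}.$$

Put $w_i:=k_i/\sum_lk_l$. The Nadaraya-Watson estimator, its mean given the design, and its estimated variance are

$$\hat m(\mathbf x):=\sum_iw_iY_i,\qquad \bar m(\mathbf x):=\sum_iw_im(\mathbf X_i),\qquad \hat s^2(\mathbf x):=\sum_iw_i^2\{Y_i-\hat m(\mathbf x)\}^2 .$$

We study the maximum of $|T|$, where $T:=(\hat m-\bar m)/\hat s$, over a set $\mathbb S_n$ on which enough observations receive weight. This set is computed from the design and may include faces and corners of the hypercube. Under Assumptions 1-3 below, the paper makes four contributions.

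First, we obtain the limit law of the maximum uniformly over designs. Laws of this type go back to Bickel and Rosenblatt (1973). Their regression versions assume an equispaced design or a regular density bounded away from zero (e.g., Johnston, 1982; Eubank and Speckman, 1993; Liu and Wu, 2010; Proksch, 2016). Our law is expressed through the volume in Hotelling's (1939) tube formula, which Sun and Loader (1994) use for linear smoothers. That formula is a tail expansion for a given design, and its remainder depends on the geometry of the design. Here the geometry may degenerate arbitrarily as $n$ grows.

Second, we show that the uniform design is asymptotically least favorable. One closed-form critical value thus serves for singular, discrete and clustered designs. Under mild conditions it is also exact for every almost everywhere positive density. We know of no earlier result of this kind. The multiplier bootstrap of Chernozhukov, Chetverikov and Kato (2014) bypasses limit laws and yields a critical value that depends on the sample. Recent work without density conditions includes pointwise asymptotics (Schafgans and Zinde-Walsh, 2026) and finite-sample deviation inequalities (Portier, 2026), which do not give the law of the maximum.

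Third, the admissible smoothing parameters do not depend on the number of error moments. Studentization absorbs isolated large errors, as it does for a single sum (Jing, Shao and Wang, 2003).

Fourth, design-free validity depends on the kernel. For the Epanechnikov kernel we construct a bounded, everywhere positive density under which the coverage of the classical band tends to zero along a subsequence.

The proofs use the fact that the normalized squared beta weights form an exponential family in $\mathbf x$ for every design. The mean map of this family is monotone. In the coordinates that Minty (1962) introduced for monotone maps, the Gaussian field associated with $T$ is Lipschitz in mean square, with a constant free of the design. We then show that the points where the family is irregular carry a negligible share of its metric entropy. The relation between volume and the mean map is also known in the theory of random exponential sums (Malajovich and Rojas, 2004; Malajovich, 2022).

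Section 2 states the limit law and the extremal property. Section 3 treats random designs, confidence bands and symmetric kernels. Section 4 concludes, and the Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $|E|$ for Lebesgue measure. The function $\operatorname{logit}u=\ln\{u/(1-u)\}$ and its inverse $\operatorname{expit}$ act coordinatewise. We put $\bar b:=\max_jb_j$, and "w.p.a.1" means "with probability approaching one". The constants $c,C>0$ may change from line to line, and subscripts indicate additional dependence. A supremum over the empty set is zero, as is $0/0$.

## 2 Main Results

### 2.1 The Limit Law

In this section the design is nonrandom. The design points and the error distributions may change with $n$. The constants $C_0\ge1$ and $\delta>0$ are fixed.

**Assumption 1.** The errors are independent, with $E\varepsilon_i=0$, $\sigma_i^2:=E\varepsilon_i^2\ge1/C_0$ and $E|\varepsilon_i|^{2+\delta}\le C_0$. The function $m$ is Hölder continuous on $[0,1]^p$ with some positive exponent.

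**Assumption 2.** $|\operatorname{logit}X_{ij}|\le n^{C_0}$ for all $i$ and $j$.

**Assumption 3.** $n^{-C_0}\le b_j\le n^{-1/C_0}$ for all $j$, and the threshold $\rho_n$ satisfies $\rho_n/(\ln n)^K\to\infty$ for every $K$.

Assumption 2 is the only condition on the design. It excludes points within about $\exp(-n^{C_0})$ of the boundary.

To define $\mathbb S_n$, let $M_j:=\lceil b_j^{-1/2}\rceil$ and cut the $j$th axis at the points $\sin^2\{\pi l/(2M_j)\}$, $l=0,\dots,M_j$. This divides $[0,1]^p$ into closed *cells* of about the local width of the kernel. Then

$$\mathbb S_n:=\text{the union of the cells throughout which } N(\mathbf x):=\sum_ik_i^2(\mathbf x)\ge\rho_n .$$

Some restriction of this kind is needed, because $T(\mathbf x)$ need not be close to normal where a few observations carry all the weight.

Let $\Sigma(\mathbf x)$ be the covariance matrix of $\operatorname{logit}\mathbf X_i$ when the index $i$ is drawn with probability $q_i(\mathbf x):=\sigma_i^2k_i^2/\sum_l\sigma_l^2k_l^2$. Define

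$$V_n:=\frac1{\prod_jb_j}\int_{\mathbb S_n}\sqrt{\det\Sigma(\mathbf x)}\,d\mathbf x,\qquad V_n^*:=\frac{\pi^p}{\prod_j\sqrt{2b_j}},\qquad\kappa_n:=\frac{V_n}{V_n^*}.$$

We consider critical values $t_n\to\infty$ such that

$$V_n^*\Psi(t_n)\to\lambda\in(0,\infty),\qquad\text{where }\Psi(t):=\frac{2t^{p-1}e^{-t^2/2}}{(2\pi)^{(p+1)/2}}.\tag{1}$$

This condition does not involve the design.

**Theorem 1.** *If Assumptions 1-3 and (1) hold, then, as $n\to\infty$,*

$$\Pr\Big\{\sup_{\mathbf x\in\mathbb S_n}|T(\mathbf x)|\le t_n\Big\}-\exp(-\lambda\kappa_n)\to0 .$$

Because the array is arbitrary, the convergence is uniform over all designs and error distributions that satisfy the assumptions with given $C_0$ and $\delta$.

### 2.2 The Least Favorable Design

Let $\nu$ be the product arcsine distribution, with density $g(\mathbf x):=\prod_j\{\pi\sqrt{x_j(1-x_j)}\}^{-1}$.

**Theorem 2.** *If Assumptions 1-3 hold and all design points lie in a fixed closed set $F\subseteq[0,1]^p$, then $\limsup_n\kappa_n\le\nu(F)$. In particular, $\limsup_n\kappa_n\le1$.*

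The integrand in $V_n$ can be far larger at some points than it is under the uniform design. Theorem 2 says that any such excess is offset elsewhere. The next section shows that the uniform design attains the bound.

## 3 Applications

### 3.1 Random Designs

Let the $\mathbf X_i$ be *i.i.d.* with an arbitrary distribution $\mu$ on $(0,1)^p$. Denote by $f$ the density of the absolutely continuous part of $\mu$.

**Assumption 4.** Assumption 1 holds conditionally on the design, with $\sigma_i=\sigma(\mathbf X_i)$ for a measurable function $\sigma$. Moreover, $E\|\operatorname{logit}\mathbf X_1\|^c<\infty$ for some $c>0$, and $n\prod_j\sqrt{b_j}/\rho_n\to\infty$.

**Theorem 3.** *If Assumptions 3 and 4 hold, then*

$$\nu\{f>0\}-o_p(1)\le\kappa_n\le\nu(\operatorname{supp}\mu)+o_p(1).$$

*If in addition $f>0$ almost everywhere, then, for every real $z$,*

$$\Pr\Big\{\sup_{\mathbb S_n}T^2\le2\ln V_n^*+(p-1)\ln(2\ln V_n^*)+\ln\frac4{(2\pi)^{p+1}}+2z\Big\}\to\exp(-e^{-z}).$$

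Neither $f$ nor $\sigma$ has to be continuous anywhere. The density may be unbounded and may approach zero at any speed, and $\mu$ may have a singular part. Uniform marginals satisfy the moment condition, so every copula with an almost everywhere positive density is an admissible design.

### 3.2 Confidence Bands

For $\alpha\in(0,1)$, let $t_{n,\alpha}$ be the largest solution of $V_n^*\Psi(t)=-\ln(1-\alpha)$.

An irregular design gives $\hat m(\mathbf x)$ a first-order bias as an estimator of $m(\mathbf x)$. Following Müller and Song (1993) and Mammen and Marron (1997), we remove it by attaching the estimate to the local center of mass $\bar{\mathbf x}(\mathbf x):=\sum_iw_i\mathbf X_i$. The remaining bias can be bounded explicitly, as in Knafl, Sacks and Ylvisaker (1985).

**Theorem 4.** *Let Assumptions 1-3 hold.*

*(a) The band $\hat m\pm t_{n,\alpha}\hat s$ contains $\bar m$ throughout $\mathbb S_n$ with probability $(1-\alpha)^{\kappa_n}+o(1)\ge1-\alpha-o(1)$.*

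*(b) If $\nabla m$ is Lipschitz with constant $L_m$, then, with probability at least $1-\alpha-o(1)$,*

$$|\hat m(\mathbf x)-m(\bar{\mathbf x}(\mathbf x))|\le t_{n,\alpha}\hat s(\mathbf x)+\frac{L_m}2\sum_iw_i\|\mathbf X_i-\bar{\mathbf x}(\mathbf x)\|^2\quad\text{for all }\mathbf x\in\mathbb S_n.$$

*The last term is $O(\bar b\ln n)$ uniformly on $\mathbb S_n$.*

*(c) If in addition $\bar b^2(\ln n)^3/\inf_{\mathbb S_n}\sum_iw_i^2\to0$, then the inequality in (b) without its last term holds with probability $(1-\alpha)^{\kappa_n}+o(1)$.*

The condition in (c) involves only the design and the smoothing parameters.

Under homoskedasticity, $V_n$ is also computable. Calibrating with $V_n$ in place of $V_n^*$ then gives coverage tending to $1-\alpha$ in (a) whenever $\liminf_n\kappa_n>0$. This follows from Theorem 1 along subsequences.

### 3.3 Symmetric Kernels

The Gaussian kernel with bandwidths $\sqrt{b_j}$ corresponds to $d(x,u)=(x-u)^2/2$. For this kernel, replace logit by the identity, the cut points by $l/M_j$, $\nu$ by Lebesgue measure, and $V_n^*$ by $\prod_j(2b_j)^{-1/2}$.

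**Theorem 5.** *With these replacements, Theorems 1-4 hold for the Gaussian kernel and designs in $[0,1]^p$. Assumption 2 and the moment condition on $\mathbf X_1$ are then automatic, and $\kappa_n\le1$ for every $n$.*

Next let $p=1$ and take the Epanechnikov weights $k_i(x)=\max\{1-(x-X_i)^2/h^2,0\}$. Define $T$ and $\mathbb S_n$ from these weights, using $\lceil1/h\rceil$ equal cells. The classical critical values satisfy $t_n^2=2\ln(1/h)+O(1)$.

**Theorem 6.** *Let $h=n^{-\beta}$ with $\beta\in(0,1)$, let $\rho_n=n^{o(1)}$ and $m\equiv0$, and let the errors be i.i.d. $N(0,1)$ and independent of the design. There is a bounded, everywhere positive density on $[0,1]$ such that, for i.i.d. regressors with this density and any $t_n^2=2\ln(1/h)+O(1)$, the Epanechnikov estimator satisfies*

$$\liminf_{n\to\infty}\Pr\Big\{\sup_{\mathbb S_n}|T|\le t_n\Big\}=0 .$$

## 4 Conclusion

Under Assumptions 1-3, the design affects the asymptotic coverage of the beta kernel band only through the volume ratio $\kappa_n$, and this ratio is asymptotically at most one. On the region with enough data, uniform inference therefore requires no smoothness and no bounds for the design density. The results concern the Nadaraya-Watson estimator with smoothing parameters that do not depend on the responses. Density estimation, local linear estimation and cross-validated smoothing are not covered.

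## A Appendix

### A.1 Useful Lemmata

Write $W:=\prod_jb_j^{-1/2}$ and $t:=t_n$. Condition (1) gives

$$W\Psi(t)\asymp1,\qquad t^2\sim2\ln W\asymp\ln n,\qquad e^{-t^2/2}\le C/W.$$

Put $\theta_j:=\sqrt{2/b_j}\,x_j$ and $\tau_{ij}:=\sqrt{2/b_j}\operatorname{logit}X_{ij}$. We identify $\mathbf x$ with $\theta$ when no confusion arises. With $\varphi(x):=x\ln x+(1-x)\ln(1-x)$,

$$d(x,\operatorname{expit}z)=\varphi(x)-xz+\ln(1+e^z).\tag{A1}$$

Hence $q_i=c_i\exp\{\theta^\top\tau_i-\psi(\theta)\}$ for constants $c_i>0$ and a smooth convex function $\psi$. This formula defines $q_i$ for all $\theta\in\mathbb R^p$.

The mean and covariance of $\tau_i$ under $q$ are $a:=\nabla\psi$ and $H:=\nabla^2\psi$. Either $H$ is singular everywhere, or it is positive definite everywhere and $a$ is injective. Define

$$v(\theta):=(\sqrt{q_1},\dots,\sqrt{q_n})^\top,\qquad Z(\theta):=v(\theta)^\top\xi,\qquad y(\theta):=\frac{\theta+a(\theta)}4,$$

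where $\xi$ is standard normal in $\mathbb R^n$. Let $V(E):=2^{-p}\int_E\sqrt{\det H}\,d\theta$, so that $V_n=V(\mathbb S_n)$. Let $\mathcal N(E,s)$ be the largest number of points of $E$ whose images under $v$ are more than $s$ apart. The symbol $\Delta$ denotes the increment between two points $\theta$ and $\theta'$.

Lemmata A1 and A2 hold for every finite exponential family, with constants that depend only on $p$.

**Lemma A1.**

*(a) $v(\theta)^\top v(\theta')=\exp(-\Delta\theta^\top\bar H\Delta\theta/8)$, where $\bar H$ is a weighted average of $H$ over the segment $[\theta,\theta']$. This quantity does not increase as $\theta'$ moves away from $\theta$ along a ray.*

*(b) $\|\Delta v\|^2\le\Delta\theta^\top\Delta a/4\le\|\Delta y\|^2$.*

*(c) The map $y$ is a homeomorphism of $\mathbb R^p$, and $\max(\|\Delta\theta\|,\|\Delta a\|)\le4\|\Delta y\|$.*

*(d) $V(E)\le C\limsup_{s\to0}s^p\mathcal N(E,s)$ for Borel sets $E$.*

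For $r\in(0,1)$, call $\theta$ *$r$-regular* if $h^\top\{a(\theta+h)-a(\theta)\}\le1$ whenever $\|h\|\le r$. The next lemma takes the place of all smoothness conditions on the design.

**Lemma A2.** *Let $I$ contain no $r$-regular point, and let $y(I)$ lie in a box $B$ whose sides are all at least $1/r$. Then*

$$\mathcal N(I,s)\le Cr^{2/(p+1)}|B|s^{-p}\qquad\text{for }0<s\le r.$$

Let $\ell(\mathbf x):=\sum_iq_i\operatorname{logit}\mathbf X_i$, so that $a_j=\sqrt{2/b_j}\,\ell_j$. Put $\tilde{\mathbf x}:=\operatorname{expit}\ell(\mathbf x)$.

**Lemma A3.** *Let Assumptions 1-3 hold and fix $\eta\in(0,1/4)$. For large $n$, we have $\sup_{\mathbb S_n}\|\tilde{\mathbf x}-\mathbf x\|\le n^{-c}$ and, for all $0<s\le1$,*

$$\mathcal N(\mathbb S_n,s)\le CWs^{-p},\qquad\mathcal N(\mathbb S_n\setminus[\eta,1-\eta]^p,s)\le C\sqrt\eta\,Ws^{-p}.$$

*The constant $C$ does not depend on $\eta$.*

For $z\in\mathbb R^p$ with $\|z\|\le\gamma\le1/2$, let $e(z):=(\sqrt{1-\|z\|^2},z)$ and $G(z):=e(z)^\top\xi'$, where $\xi'$ is standard normal in $\mathbb R^{p+1}$. Note that $\|\Delta z\|\le\|\Delta e\|\le(1+\gamma)\|\Delta z\|$.

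**Lemma A4.** *Let $P$ be a convex subset of $\{\|z\|\le\gamma\}$ that contains a ball of radius $c_1$. Let $P'\subset P$ be a $C_1t^{-2}$-net of $P$. Then, as $t\to\infty$, uniformly over such sets,*

$$2\Pr\{\sup_PG>t\}\le\{1+\gamma+o(1)\}|P|\Psi(t),\qquad2\Pr\{\sup_{P'}G>t\}\ge\{1-o(1)\}|P|\Psi(t).$$

The following lemma collects published results. In (a)-(d), all fields are centered Gaussian with unit variances.

**Lemma A5.**

*(a) (Talagrand, 1994, Theorem 2.4.) If $\mathcal N(E,s)\le Ks^{-p}$ for all $s\le s_0$, where $K>1$ and $s_0\le1$, then $\Pr\{\sup_E|Z|>t\}\le CK\Psi(t)$ for $t\ge(1+\sqrt p)/s_0$. Here $C$ depends only on $p$.*

*(b) (Slepian, 1962.) Of two separable fields on the same index set, one with larger increment variances has a stochastically larger supremum.*

*(c) (Royen, 2014.) $\Pr\{\sup_{E_1\cup\dots\cup E_K}|Z|\le t\}\ge\prod_k\Pr\{\sup_{E_k}|Z|\le t\}$.*

*(d) (Li and Shao, 2002, Theorem 2.1, applied to $(Z,-Z)$.) For finite sets $E_k$, the two sides of (c) differ by at most $C\sum|\varrho|\exp\{-t^2/(1+|\varrho|)\}$. The sum runs over the correlations $\varrho$ between points in different sets, and $C$ is absolute.*

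*(e) (Chernozhukov, Chetverikov, Kato and Koike, 2022, Theorem 2.1.) Consider a sum of $n$ independent centered vectors in $\mathbb R^K$ whose entries are bounded by $2\omega$. Let each coordinate of the sum have variance in $[1/2,1]$. On hyperrectangles, its distribution differs from the centered normal distribution with the same covariance by at most $C\{\omega^2\ln^5(Kn)\}^{1/4}$.*

**Lemma A6.** *If Assumptions 1-3 and (1) hold, then, with $\epsilon_n:=1/\ln n$,*

$$\Pr\{\sup_{\mathbb S_n}|Z|\le t-\epsilon_n\}-o(1)\le\Pr\{\sup_{\mathbb S_n}|T|\le t\}\le\Pr\{\sup_{\mathbb S_n}|Z|\le t+\epsilon_n\}+o(1).$$

*Moreover, $\hat s\ge c\|w\|$ throughout $\mathbb S_n$ w.p.a.1, where $w:=(w_1,\dots,w_n)^\top$.*

#### A.1.1 Proof of Lemma A1

(a) Let $\chi(s):=\psi(\theta+s\Delta\theta)$. Direct calculation gives

$$-\ln\{v(\theta)^\top v(\theta+s\Delta\theta)\}=\tfrac12\{\chi(0)+\chi(s)\}-\chi(s/2).$$

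By convexity, this is nondecreasing in $s\ge0$. At $s=1$ it equals $\frac12\int_0^1\min(s,1-s)\chi''(s)\,ds$.

(b) The Cauchy-Schwarz inequality applied to $\int_{q'}^q(2\sqrt s)^{-1}ds$ gives $(\sqrt q-\sqrt{q'})^2\le(q-q')\ln(q/q')/4$. Summing over $i$ yields the first inequality. The second is $4\Delta\theta^\top\Delta a\le\|\Delta\theta+\Delta a\|^2$.

(c) The map $y$ is the gradient of a smooth strongly convex function. The bound follows from $\Delta\theta^\top\Delta a\ge0$.

(d) If $H$ is singular, then $V(E)=0$. Otherwise $v$ is an injective immersion with Gram matrix $H/4$. By the area formula, $V(E)$ is the $p$-dimensional Hausdorff measure of $v(E)$. This set is covered by $\mathcal N(E,s)$ balls of radius $s$. ■

#### A.1.2 Proof of Lemma A2

Let $B^+$ be the $(2/r)$-neighborhood of $B$, so that $|B^+|\le5^p|B|$. We use the following observation twice. Suppose that a continuous curve starts in $B$ and reaches distance $L\le1/r$ from its starting point, and let $w\le1/r$. Then

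$$|B^+\cap\{\text{open $w$-neighborhood of the curve}\}|\ge cLw^{p-1}.\tag{A2}$$

Indeed, choose points of the curve at distances $0,2w,4w,\ldots\le L$ from the start. The open balls of radius $w$ around them are disjoint.

**Step 1.** Let $\theta\in I$. There is $h$ with $\|h\|\le r$ and $\|a(\theta+h)-a(\theta)\|>1/r$. By Lemma A1(c), the curve $y([\theta,\theta+h])$ reaches distance $1/(4r)$. Its $(r/4)$-neighborhood lies in the image under $y$ of the open ball of radius $2r$ around $\theta$.

For a $4r$-separated subset of $I$, these images are disjoint. By (A2), such a subset has at most $C|B|r^{2-p}$ points. Taking a maximal one shows that the closed $r$-neighborhood $I^r$ of $I$ satisfies

$$|I^r|\le C|B|r^2.\tag{A3}$$

**Step 2.** Put $\Lambda:=r^{-2/(p+1)}$, so that $s/\Lambda\le r$ and $s\Lambda\le1$. Take points $\theta_k\in I$ whose images under $v$ are more than $s$ apart, and split them into two groups.

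In the first group, $h^\top\{a(\theta_k+h)-a(\theta_k)\}\le s^2/4$ for all $\|h\|\le s/\Lambda$. By Lemma A1(b), $v$ stays within $s/4$ of $v(\theta_k)$ on the ball of radius $s/\Lambda$ around $\theta_k$. These balls are therefore disjoint, and they lie in $I^r$. By (A3), the group has at most $C|B|r^2\Lambda^ps^{-p}$ points.

For each remaining point, continuity provides $h$ with $\|h\|\le s/\Lambda$ and $h^\top\{a(\theta_k+h)-a(\theta_k)\}=s^2/4$. By convexity of $\psi$ and Lemma A1(b), $v$ stays within $s/4$ of $v(\theta_k)$ on $[\theta_k,\theta_k+h]$. Across this segment $\|\Delta a\|\ge s\Lambda/4$, so the curve $y([\theta_k,\theta_k+h])$ reaches distance $s\Lambda/16$.

The map $v\circ y^{-1}$ is 1-Lipschitz. It thus stays within $s/2$ of $v(\theta_k)$ on the $(s/4)$-neighborhood of the curve, and these neighborhoods are disjoint. By (A2), the second group has at most $C|B|\Lambda^{-1}s^{-p}$ points.

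The result follows from $r^2\Lambda^p=\Lambda^{-1}=r^{2/(p+1)}$. ■

#### A.1.3 Proof of Lemma A3

Let $D_i:=-\ln k_i$. On $\mathbb S_n$ we have $q_i\le Ce^{-2D_i}$. Separating the terms with $D_i>\ln n$ gives $\sum_iq_iD_i\le2\ln n$. The function (A1) is convex in $z$, so Jensen's and Pinsker's inequalities yield

$$2(x_j-\tilde x_j)^2\le d(x_j,\tilde x_j)\le2b_j\ln n.\tag{A4}$$

This proves the first claim.

Next we cover the possible values of $(x_j,\ell_j)$ by $O(\ln n)$ rectangles. For $|\ell_j|\le\ln n$, use

$$[\operatorname{expit}l-n^{-c},\ \operatorname{expit}(l+1)+n^{-c}]\times[l,l+1],\qquad l\in\mathbb Z,\ |l|\le\ln n+1.$$

Their areas are at most $Ce^{-|l|}+2n^{-c}$.

If $\ell_j<-\ln n$, then $x_j\le n^{-c}+1/n$. By (A1) and (A4), $x_j|\ell_j|\le2b_j\ln n-\varphi(x_j)\le n^{-c'}$ for some $c'>0$. By Assumption 2, this part is covered by the rectangles $[0,2^{-l}n^{-c'}]\times[-2^{l+1},-2^l]$, $0\le l\le C\ln n$. Each has area $2n^{-c'}$. The case $\ell_j>\ln n$ is symmetric.

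Fix one rectangle for each $j$, with side lengths $\alpha_j$ and $\beta_j$, and put

$$z_j:=\Big(\frac{x_j}{\alpha_j}+\frac{\ell_j}{\beta_j}\Big)\sqrt{\frac{\alpha_j\beta_j}{8b_j}}.$$

By Lemma A1(b), $\|\Delta v\|^2\le\sum_j\Delta x_j\Delta\ell_j/(2b_j)\le\|\Delta z\|^2$. The range of $z_j$ has length at most $\sqrt{\alpha_j\beta_j/b_j}$. The corresponding part of $\mathbb S_n$ therefore has packing number at most $Cs^{-p}\prod_j(1+\sqrt{\alpha_j\beta_j/b_j})$.

Summed over all rectangles, the $j$th factor is at most $Cb_j^{-1/2}$. If $x_j\notin[\eta,1-\eta]$, then $\tilde x_j\notin[2\eta,1-2\eta]$, so only rectangles of the first kind with $e^{-|l|}\le C\eta$ and those of the second kind occur. The sum is then at most $C\{\sqrt\eta+o(1)\}b_j^{-1/2}$. Both bounds follow. ■

#### A.1.4 Proof of Lemma A4

In polar coordinates, the probability that $\|\xi'\|>t$ and $\xi'/\|\xi'\|\in A$ is $\{1+o(1)\}\operatorname{area}(A)\Psi(t)/2$. The area of $e(P)$ lies between $|P|$ and $(1+\gamma)|P|$.

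If $\sup_PG>t$, then $\|\xi'\|>t$. Unless $\|\xi'\|>t+1$, which has probability $o\{\Psi(t)\}$, the direction of $\xi'$ is within $\sqrt{2/t}$ of $e(P)$. Because $P$ is convex and contains a ball of radius $c_1$, its $\sqrt{2/t}$-neighborhood has volume $\{1+o(1)\}|P|$. This gives the upper bound.

Conversely, suppose that $\xi'/\|\xi'\|\in e(P)$ and $\|\xi'\|>t+t^{-2}$. Then $\sup_{P'}G\ge\|\xi'\|\{1-O(t^{-4})\}>t$ for large $t$. The lower bound follows from $\Psi(t+t^{-2})\sim\Psi(t)$. ■

#### A.1.5 Proof of Lemma A6

Let $u_i:=k_i/(\sum_l\sigma_l^2k_l^2)^{1/2}$, so that $v_i=\sigma_iu_i$ and $u_i\le C\rho_n^{-1/2}$ on $\mathbb S_n$. Put

$$A:=\sum_iu_i\varepsilon_i,\qquad B:=\Big(\sum_iu_i^2\varepsilon_i^2\Big)^{1/2},\qquad T^\circ:=A/B.$$

Steps 1-3 prove the two inequalities for $T^\circ$, with $\epsilon_n/2$ in place of $\epsilon_n$. Step 4 passes to $T$.

**Step 1.** Let $n^{-3}\le s\le(\ln n)^{-4}$. We partition $[0,1]^p$ into at most $CWs^{-p}$ boxes so that, for $\mathbf x,\mathbf x'\in\mathbb S_n$ in the same box,

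$$|u_i(\mathbf x')-u_i(\mathbf x)|\le Cs(\ln n)u_i(\mathbf x)+Cn^{-10}\quad\text{for all }i.\tag{A5}$$

Consider $d(x,u)$ as a function of $z:=\operatorname{logit}u-\operatorname{logit}x$. It vanishes at zero together with its derivative, and its second derivative is $u(1-u)\ge x(1-x)e^{-|z|}$. Thus $d\ge cx(1-x)\min(z^2,|z|)$. Since $\partial d/\partial x=-z$,

$$\Big|\frac\partial{\partial x}\ln\Big\{1+\frac{d(x,u)}b\Big\}\Big|\le\frac C{\sqrt{bx(1-x)}}+\frac C{x(1-x)}.$$

Take $K:=2C_0+4$. The right-hand side has integral $O(b^{-1/2})$ over $[n^{-K},1-n^{-K}]$. On each of the two remaining intervals, (A1) and Assumptions 2 and 3 show that $d(x,X_{ij})/b_j$ varies by at most $n^{-3}$.

The $j$th axis can therefore be cut into $O(b_j^{-1/2}/s)$ intervals on which $\ln\{1+d(\cdot,X_{ij})/b_j\}$ varies by at most $s$ for every $i$. On the product boxes, $|\Delta D_i|\le2s(p+D_i)$. Treating $D_i\le20\ln n$ and $D_i>20\ln n$ separately gives (A5) for $k_i$. Normalizing gives it for $u_i$.

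Let $\mathcal G$ contain one point of $\mathbb S_n$ from each *coarse* box, $s=(\ln n)^{-4}$, that meets $\mathbb S_n$. Then $\#\mathcal G\le CW(\ln n)^{4p}$.

**Step 2.** Put $\omega:=\rho_n^{-\delta/(6+2\delta)}$, which tends to zero faster than any power of $1/\ln n$. Then $\sum_iE|u_i\varepsilon_i|^{2+\delta}\le C\omega^{3+\delta}$. At a point of $\mathcal G$, call $i$ *large* if $|u_i\varepsilon_i|>\omega$. Let $J$ be the number of large indices, and set

$$\zeta_i:=u_i\varepsilon_i\mathbf 1\{|u_i\varepsilon_i|\le\omega\},\qquad\bar A:=\sum_i\zeta_i,\qquad\bar B^2:=\sum_i\zeta_i^2.$$

Markov's inequality gives

$$\sum_i\Pr\{i\text{ is large}\}\le C\omega,\qquad\sum_i|E\zeta_i|\le C\omega^2,\qquad\sum_iE(u_i\varepsilon_i-\zeta_i)^2\le C\omega^3.\tag{A6}$$

By Bernstein's inequality, $\max_{\mathcal G}|\bar B^2-1|\le2\sqrt\omega$ w.p.a.1. We work on this event, where also $B\ge1/2$ on $\mathcal G$.

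Large terms are handled by the deletion argument familiar from self-normalized sums (Jing, Shao and Wang, 2003). The Cauchy-Schwarz inequality gives $(T^\circ)^2\le\bar A^2/\bar B^2+J$. Hence, if $J=k$ and $\max(|T^\circ|,|\bar A|)>t-1/t$, then $\bar A^2\ge t^2-3-k$.

If the set of large indices is $\mathcal I$, then $\bar A=\sum_{i\notin\mathcal I}\zeta_i$. For fixed $\mathcal I$, this sum is independent of $(\varepsilon_i)_{i\in\mathcal I}$. By Bernstein's inequality and $\omega t^3\to0$, its absolute value is at least $x$ with probability at most $Ce^{-x^2/2}$, for $0\le x\le t$. The probability that some point of $\mathcal G$ has $J\ge1$ and $\max(|T^\circ|,|\bar A|)>t-1/t$ is therefore at most

$$o(1)+C\,\#\mathcal G\sum_{k\ge1}\frac{(C\omega)^k}{k!}e^{-(t^2-k)/2}\le o(1)+C\omega(\ln n)^{4p}\to0.$$

At points with $J=0$, we have $T^\circ=\bar A/\bar B$. At levels within $\epsilon_n$ of $t$, we may thus replace $\max_{\mathcal G}|T^\circ|$ by $\max_{\mathcal G}|\bar A-E\bar A|$, changing the level by $O(t\sqrt\omega)=o(\epsilon_n)$.

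Let $(\bar Z,Z)$ be centered and jointly Gaussian on $\mathcal G$, with the covariance of $(\bar A,A)$. By Lemma A5(e), replacing $\bar A-E\bar A$ by $\bar Z$ changes the probability by $o(1)$. By (A6), $\max_{\mathcal G}|\bar Z-Z|=O_p(\sqrt{\omega^3\ln n})=o_p(\epsilon_n)$.

**Step 3.** Let $U_i$ be independent and centered, with $\varsigma^2:=\sum_iEU_i^2$. Then

$$\Pr\Big\{\Big|\sum_iU_i\Big|>x\Big(\sqrt{\textstyle\sum_iU_i^2}+2\varsigma\Big)+2\varsigma\Big\}\le4e^{-x^2/2}.\tag{A7}$$

This standard bound (cf. de la Peña, Lai and Shao, 2009, Chapter 2) follows by symmetrization. With probability at least $1/2$, an independent copy satisfies both $|\sum_iU_i'|\le2\varsigma$ and $\sum_iU_i'^2\le4\varsigma^2$. Hoeffding's inequality then applies to the signs of $U_i-U_i'$.

Intersect the coarse boxes with the *fine* boxes, $s=n^{-3}$. Choose a point $\mathbf x'\in\mathbb S_n$ in each piece that meets $\mathbb S_n$, and let $\mathbf x\in\mathcal G$ be in the same coarse box. There are polynomially many such pairs. Apply (A7) to $U_i=\{u_i(\mathbf x')-u_i(\mathbf x)\}\varepsilon_i$ with $x=C\sqrt{\ln n}$. Using (A5), $B(\mathbf x)\ge1/2$ and $\sum_i\varepsilon_i^2\le n^2$, we obtain w.p.a.1, for all pairs,

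$$|A(\mathbf x')-A(\mathbf x)|+|B(\mathbf x')-B(\mathbf x)|\le C(\ln n)^{-5/2}B(\mathbf x).$$

Within a fine box, (A5) and the Cauchy-Schwarz inequality bound the variation of $A$ and $B$ by $n^{-2}B(\mathbf x)$. The display therefore holds for every $\mathbf x'\in\mathbb S_n$ in the coarse box. Consequently $B\ge1/4$ on $\mathbb S_n$, and

$$|T^\circ(\mathbf x')-T^\circ(\mathbf x)|\le C(\ln n)^{-5/2}\{1+|T^\circ(\mathbf x)|\}.$$

By (A5), $\|\Delta v\|\le Cs\ln n$ within a box. The same two partitions thus give $\sup_{\mathbb S_n}|Z|-\max_{\mathcal G}|Z|=O_p\{(\ln n)^{-5/2}\}$. Together with Step 2, this proves the two inequalities for $T^\circ$.

Apply them with arbitrarily small $\lambda$ and use Lemmata A3 and A5(a). This shows that $\sup_{\mathbb S_n}|T^\circ|\le2t$ w.p.a.1.

**Step 4.** By Pinsker's inequality, on $\mathbb S_n$,

$$w_i\le k_i\le n^{-20}\quad\text{whenever }\|\mathbf X_i-\mathbf x\|^2>10\bar b\ln n.\tag{A8}$$

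Since $m$ is Hölder continuous and $\|w\|\ge n^{-1/2}$, it follows that $\sum_iw_i^2\{m(\mathbf X_i)-\bar m\}^2\le n^{-c}\|w\|^2$.

Let $s_0^2:=\sum_iw_i^2\varepsilon_i^2$. The bound $B\ge1/4$ gives $s_0\ge c\|w\|$. Also $|\hat m-\bar m|=|T^\circ|s_0$ and $\|w\|^2\le1/N\le1/\rho_n$. By the triangle inequality, w.p.a.1,

$$|\hat s/s_0-1|\le Cn^{-c}+\rho_n^{-1/2}|T^\circ|=o(\epsilon_n/t)$$

uniformly on $\mathbb S_n$. Both claims follow. ■

### A.2 Proof of Theorem 1

The levels $t\pm\epsilon_n$ also satisfy (1). By Lemma A6, it suffices to prove the theorem with $Z$ in place of $T$. Lemmata A1(d) and A3 give $\kappa_n=O(1)$.

We fix small constants $\eta$, $r$ and $\gamma$, in this order, and then a large integer $L$. The proof takes three steps:

1. Discard the edge of the hypercube and the irregular points.
2. Bound the probability of no exceedance from below.
3. Bound it from above.

**Step 1.** Let $\mathcal C$ be the union of the cells in $\mathbb S_n$ that meet $[\eta,1-\eta]^p$. In $\theta$-coordinates, their sides lie between $c_\eta$ and $C$, and their total volume is at most $CW$. By Lemma A3, $|\ell_j|\le C_\eta$ on $\mathcal C$. Hence $y(\mathcal C)$ lies in a box with sides $C_\eta b_j^{-1/2}$.

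Divide each of these cells into $L^p$ congruent boxes. Call a box $Q$ *good* if it contains an $r$-regular point $\theta_Q$. Let $R$ be the part of $\mathbb S_n$ outside the good boxes. Every point of $R$ lies outside $[\eta,1-\eta]^p$ or is an irregular point of $\mathcal C$. Lemmata A2 and A3, followed by A1(d) and A5(a), give for large $n$

$$V(R)/W+\Pr\{\sup_R|Z|>t\}\le C\sqrt\eta+C_\eta r^{2/(p+1)}=:\epsilon.\tag{A9}$$

Let $Q$ be good, and put $a_Q:=a(\theta_Q)$ and $H_Q:=H(\theta_Q)$. For $\|h\|\le r$, convexity and regularity imply

$$\ln\sum_iq_i(\theta_Q)e^{h^\top(\tau_i-a_Q)}=\psi(\theta_Q+h)-\psi(\theta_Q)-h^\top a_Q\le1.$$

Take $h$ along the coordinate axes and put $c_r:=r/(2\sqrt p)$. This gives $\sum_iq_i(\theta_Q)e^{2c_r\|\tau_i-a_Q\|}\le2pe$. By Jensen's inequality, $q_i(\theta_Q+h)\le q_i(\theta_Q)e^{h^\top(\tau_i-a_Q)}$. If $L$ is so large that $\operatorname{diam}Q\le c_r$, it follows that

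$$\sum_iq_i(\theta)e^{c_r\|\tau_i-a_Q\|}\le2pe\qquad\text{for all }\theta\in Q.\tag{A10}$$

The second and third derivatives of $\psi$ are central moments, so they are bounded by $C_r$ on $Q$. Enlarging $L$, we may assume that on every good box

$$\|H-H_Q\|\le\gamma^2,\qquad(1+\|H\|)(\operatorname{diam}Q)^2\le\gamma^2.\tag{A11}$$

**Step 2.** On a good box, Lemma A1(a) and (A11) give $\|\Delta v\|\le\|M\Delta\theta\|$ with $M:=(H_Q+\gamma I_p)^{1/2}/2$. Compare $Z(\theta)$ with $G\{M(\theta-\theta_Q)\}$. By Lemmata A5(b) and A4,

$$p_Q:=\Pr\{\sup_Q|Z|>t\}\le\{1+\gamma+o(1)\}\,2^{-p}\sqrt{\det(H_Q+\gamma I_p)}\,|Q|\,\Psi(t),$$

uniformly in $Q$. On $Q$, the square root differs from $\sqrt{\det H}$ by at most $C_r\sqrt\gamma$. Hence $\sum_Qp_Q\le\lambda\kappa_n+C_r\sqrt\gamma+o(1)$ and $\max_Qp_Q\to0$. Lemma A5(c) and (A9) yield

$$\Pr\{\sup_{\mathbb S_n}|Z|\le t\}\ge\prod_Q(1-p_Q)-\epsilon\ge e^{-\lambda\kappa_n}-\epsilon-C_r\sqrt\gamma-o(1).\tag{A12}$$

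**Step 3.** Keep only the good boxes with $H_Q\ge\gamma I_p$. The others contribute at most $C_r\sqrt\gamma\,W$ to $V_n$. On a retained box, $(1-\gamma)H_Q\le H\le(1+\gamma)H_Q$. Lemma A1(a) and (A11) then give

$$\|\Delta v\|\ge(1-\gamma)\|H_Q^{1/2}\Delta\theta\|/2\ge(1+\gamma)\|M'\Delta\theta\|,\qquad M':=(1-\gamma)^2H_Q^{1/2}/2.$$

Shrink $Q$ about its center by the factor $1-\gamma$. Let $\Gamma_Q$ be a $t^{-2}$-net of the smaller box with $O(t^{2p})$ points. Compare $Z$ on $\Gamma_Q$ with $G\{M'(\theta-\theta_Q)\}$. Lemmata A5(b) and A4 give

$$p_Q':=\Pr\{\max_{\Gamma_Q}|Z|>t\}\ge\{1-C\gamma-o(1)\}V(Q)\Psi(t).$$

Here the two one-sided probabilities may be added. Indeed, $\|\Delta v\|\le1$ on $Q$, so both exceedances occur together with probability $O(t^{4p}e^{-2t^2})$. By (A9),

$$\sum_Qp_Q'\ge\lambda\kappa_n-C\epsilon-C_r\sqrt\gamma-o(1).$$

It remains to show that the maxima over the sets $\Gamma_Q$ are asymptotically independent. In the next two paragraphs, constants may depend on $\eta,r,\gamma$ and $L$.

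Let $\theta\in\Gamma_Q$ and $\theta'\in\Gamma_{Q'}$ with $Q\ne Q'$. The segment from $\theta$ to $\theta'$ travels a distance of at least $c$ inside $Q$, where $H\ge\gamma I_p/2$. By Lemma A1(a), the correlation $\varrho:=v(\theta)^\top v(\theta')$ satisfies $0\le\varrho\le\bar\varrho$ for a constant $\bar\varrho<1$. By (A10) and the Cauchy-Schwarz inequality, we also have

$$\varrho\le2pe\exp(-c_r\|a_Q-a_{Q'}\|/2).$$

The images under $a$ of the interiors of the retained boxes are disjoint. Each has volume at least $c$ and diameter at most $C$. For a given $Q$, only $O\{(\ln n)^p\}$ boxes $Q'$ can therefore have a correlation above $W^{-2}$. There are $O(W)$ boxes in all, so the error in Lemma A5(d) is at most

$$Ct^{4p}\big\{W(\ln n)^pe^{-t^2/(1+\bar\varrho)}+e^{-t^2/2}\big\}.$$

This tends to zero, because $e^{-t^2/2}\le C/W$ and $2/(1+\bar\varrho)>1$.

We conclude that

$$\Pr\{\sup_{\mathbb S_n}|Z|\le t\}\le\prod_Q(1-p_Q')+o(1)\le e^{-\lambda\kappa_n}+C\epsilon+C_r\sqrt\gamma+o(1).\tag{A13}$$

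In (A12) and (A13), let $n\to\infty$, then $\gamma\to0$, then $r\to0$, and finally $\eta\to0$. ■

### A.3 Proof of Theorem 2

If $H$ is singular, then $\kappa_n=0$. Otherwise $\mathbf x\mapsto\tilde{\mathbf x}$ is injective. Let $\mathcal J>0$ be its Jacobian determinant. Since $\partial\ell/\partial\mathbf x^\top=\Sigma\operatorname{diag}(2/b_j)$,

$$\mathcal J=\det\Sigma\prod_j\frac{2\tilde x_j(1-\tilde x_j)}{b_j},\qquad\text{and hence}\qquad\kappa_n=\int_{\mathbb S_n}g(\tilde{\mathbf x})\sqrt{\mathcal J}\,d\mathbf x.$$

Put $E:=\mathbb S_n\cap[\eta,1-\eta]^p$. By Lemmata A3 and A1(d), the integral over $\mathbb S_n\setminus E$ is at most $C\sqrt\eta$. On $E$, Lemma A3 gives $g(\tilde{\mathbf x})/g(\mathbf x)\to1$ uniformly. The Cauchy-Schwarz inequality and a change of variables yield

$$\int_Eg(\tilde{\mathbf x})\sqrt{\mathcal J}\,d\mathbf x\le\{1+o(1)\}\Big\{\int_Eg(\mathbf x)\,d\mathbf x\int_Eg(\tilde{\mathbf x})\mathcal J\,d\mathbf x\Big\}^{1/2}=\{1+o(1)\}\sqrt{\nu(E)\,\nu(\tilde{\mathbf x}(E))}.$$

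By (A8), every point of $\mathbb S_n$ is within $o(1)$ of a design point. Thus $E$ and $\tilde{\mathbf x}(E)$ both lie in an $o(1)$-neighborhood of the closed set $F$. The $\nu$-measure of this neighborhood tends to $\nu(F)$. Letting $\eta\to0$ completes the proof. ■

### A.4 Proof of Theorem 3

By Markov's inequality, Assumption 2 holds w.p.a.1 once $C_0$ is large enough. Theorems 1 and 2 are uniform over arrays, so they apply conditionally on the design. This gives the upper bound for $\kappa_n$.

For the lower bound, define

$$U_n(\mathbf x):=\frac Wn\sum_i\sigma_i^2k_i^2(\mathbf x),\qquad U(\mathbf x):=\sigma^2(\mathbf x)f(\mathbf x)\prod_j\sqrt{\pi x_j(1-x_j)}.$$

We first show that $EU_n\to U$ in Lebesgue measure. The function $EU_n$ is obtained by integrating a kernel against the measure $\sigma^2\,d\mu$. By Pinsker's inequality, this kernel is at most $W\exp\{-4\sum_j(x_j-u_j)^2/b_j\}$. The associated operators from finite measures to $L^1$ are therefore uniformly bounded.

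For a bounded continuous density, convergence follows from a Taylor expansion of $d$ and dominated convergence. It extends to all integrable densities by approximation in $L^1$. A singular measure is carried, up to arbitrarily small mass, by a compact null set. Off that set, the contribution of this mass tends to zero.

Next, $Var(U_n)\le C(W/n)EU_n$ and $W/n\to0$. Hence $U_n\to U$ in the product of Lebesgue measure and the probability measure.

For $h\in\mathbb R^p$, let $\mathbf x_h$ have coordinates $x_j+h_j\sqrt{b_j/2}$. By continuity of translation in $L^1$, also $U_n(\mathbf x_h)\to U(\mathbf x)$ in that measure. Every subsequence thus has a further subsequence along which, almost surely, this convergence holds for almost every $\mathbf x$ and all rational $h$.

Fix such an $\mathbf x\in(0,1)^p$ with $f(\mathbf x)>0$, and put $\tau_j^0:=\sqrt{2/b_j}\operatorname{logit}x_j$. By (A1),

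$$\ln\sum_iq_i(\mathbf x)e^{h^\top(\tau_i-\tau^0)}=\ln\frac{U_n(\mathbf x_h)}{U_n(\mathbf x)}+\sum_j\frac{2d(x_{h,j},x_j)}{b_j}\to\sum_j\frac{h_j^2}{2x_j(1-x_j)}.$$

The left-hand side is convex in $h$, so the convergence is locally uniform on $\mathbb R^p$. This has two consequences.

First, $U_n\to U(\mathbf x)$ uniformly on the cell containing $\mathbf x$. As $n/(W\rho_n)\to\infty$, that cell eventually belongs to $\mathbb S_n$.

Second, convergence of moment generating functions implies convergence of covariances. Thus $H\to\operatorname{diag}[1/\{x_j(1-x_j)\}]$.

Since $\kappa_n=\pi^{-p}\int_{\mathbb S_n}\sqrt{\det H}\,d\mathbf x$, Fatou's lemma gives $\liminf\kappa_n\ge\nu\{f>0\}$ almost surely along the subsequence. This proves the lower bound.

The level in the last display of the theorem satisfies (1) with $\lambda=e^{-z}$. That display now follows from Theorem 1 and bounded convergence. ■

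### A.5 Proof of Theorem 4

Part (a) follows from Theorems 1 and 2 with $\lambda=-\ln(1-\alpha)$.

For (b), expand $m(\mathbf X_i)$ around $\bar{\mathbf x}$. The linear terms average to zero, so by (A8),

$$|\bar m(\mathbf x)-m(\bar{\mathbf x})|\le\frac{L_m}2\sum_iw_i\|\mathbf X_i-\bar{\mathbf x}\|^2\le\frac{L_m}2\sum_iw_i\|\mathbf X_i-\mathbf x\|^2=O(\bar b\ln n)+O(n^{-19}).$$

The exponent 20 in (A8) can be made arbitrarily large by increasing the constant 10. The last term can therefore be absorbed into $O(\bar b\ln n)$.

Under the condition in (c), Lemma A6 shows that this bias is $o(\hat s/t_{n,\alpha})$ uniformly, w.p.a.1. Changing the level by $o(1/t_{n,\alpha})$ preserves (1). ■

### A.6 Proof of Theorem 5

With $\tau_{ij}=\sqrt{2/b_j}X_{ij}$, the $q_i$ again form an exponential family in $\theta$. Lemmata A1, A2, A4 and A5 are unchanged. The identity $d=(x-u)^2/2$ replaces Pinsker's inequality and alters only constants. The other changes are as follows.

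In Lemma A3, $\tilde{\mathbf x}=\ell\in[0,1]^p$. One rectangle, $[0,1]^2$, suffices for each coordinate. If $x_j\notin[\eta,1-\eta]$, use $[0,2\eta]^2$ and $[1-2\eta,1]^2$.

In Step 1 of Lemma A6, $|\partial\ln(1+d/b)/\partial x|\le b^{-1/2}$ on all of $[0,1]$.

In Theorem 3, $U=\pi^{p/2}\sigma^2f$, $H\to I_p$, and $\kappa_n=\int_{\mathbb S_n}\sqrt{\det H}\,d\mathbf x$.

In Theorem 2, $g\equiv1$. Hence $\kappa_n=\int_{\mathbb S_n}\sqrt{\mathcal J}\,d\mathbf x\le\sqrt{|\mathbb S_n||\tilde{\mathbf x}(\mathbb S_n)|}\le1$ for every $n$. ■

### A.7 Proof of Theorem 6

Put $\gamma:=(1-\beta)/2$ and $n_l:=\lceil\exp(l^5)\rceil$. Choose disjoint intervals $I_l\subset[0,1]$ of length $1/(2l^2)$, $l\ge1$. On $I_l$, let $f$ alternate between the values $c_0n_l^{-\gamma}$ and $c_0$ on consecutive pieces of length $4n_l^{-\beta}$. Elsewhere let $f=c_0$. The constant $c_0$ makes $f$ a density.

Take $n=n_l$. The interval $I_l$ contains at least $c/(l^2h)$ upward jumps of $f$ with a complete piece on either side. For each such jump point $z$ and a large constant $M$, consider

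$$x_j:=z-h+hM^{-j},\qquad1\le j\le J:=\Big\lfloor\frac{\gamma\ln n}{6\ln M}\Big\rfloor.$$

The kernel windows belonging to different jump points are disjoint. By Bernstein's inequality, w.p.a.1 every interval of a grid of mesh $h/4$ in $I_l$ contains at least $cn^\gamma$ observations. Hence $N\ge cn^\gamma$ on the cells containing the $x_j$, and all $x_j$ lie in $\mathbb S_n$.

At $z+hs$, $0\le s\le M^{-j}$, the kernel centered at $x_j$ lies between $M^{-j}-s$ and $2(M^{-j}-s)$. Therefore, for $j\le j'$,

$$Ek_1(x_j)k_1(x_{j'})\le Ch(M^{-j-2j'}+n^{-\gamma}),\qquad Ek_1^2(x_j)\ge chM^{-3j}\ge chn^{-\gamma/2}.$$

The constants do not depend on $M$. By Bernstein's inequality, the sample averages obey the same bounds simultaneously w.p.a.1, with other constants.

Given the design, the variables $Z_j:=\hat m(x_j)/\|w(x_j)\|$ are standard normal. Their correlations are nonnegative and at most $CM^{-1/2}+o(1)$, which is below $1/2$ for large $M$. Let $t':=t_n+1/t_n$, and let $\bar\Phi$ be the normal tail function. Bonferroni's inequality gives, for each jump point,

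$$\Pr\{\max_j|Z_j|>t'\mid X_1,\dots,X_n\}\ge2J\bar\Phi(t')-4J^2\bar\Phi(2t'/\sqrt3)\ge ch\sqrt{\ln n}.$$

These events are conditionally independent across jump points. The probability that none occurs is at most

$$\exp(-c\sqrt{\ln n_l}/l^2)+o(1)\le\exp(-c\sqrt l)+o(1)\to0.$$

Finally, at all the points considered, $\max_iw_i^2/\|w\|^2\le Cn^{-\gamma}$ and $\|w\|^2\le Cn^{-\gamma}$. Concentration of weighted chi-square sums gives $\hat s\le(1+n^{-c})\|w\|$ there, simultaneously w.p.a.1. Hence $|Z_j|>t'$ implies $|T(x_j)|>t_n$. ■
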